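# The Value of Overpaying: Payment Caps in Online Contract Design

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how much a principal must be willing to pay while she learns a contract. For identical agents with continuous effort and diminishing returns, Zuo (2024) learns an $\varepsilon$-optimal monotone bounded contract from $\widetilde O(\varepsilon^{-6})$ samples, for any number of outcomes. That scheme experiments with commission rates up to the rate $B$ that induces maximum effort, and $B$ may exceed 100%. We show that such overpayment is unavoidable, and we determine what a limited amount of it buys.

Normalize the best outcome to $1$ and cap experimental payments at $H$. For $H\ge1$ bounded away from $B$ from below, the sample complexity, in the worst case over the number of outcomes, is
$$\exp\Big(\widetilde\Theta\big((\varepsilon^2(H-1+\varepsilon))^{-1/3}\big)\Big).$$
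This is $\exp(\widetilde\Theta(1/\varepsilon))$ for $H=1$ and $\exp(\widetilde\Theta(\varepsilon^{-2/3}))$ for every fixed $1<H<B$. For fixed $H<1$, no number of samples suffices.

## 1 Introduction

A principal who does not know how effort turns into output has to try contracts before settling on one. Without further structure, the cost of this search grows exponentially with the number of outcomes [1, 17]. Zuo [18] showed that the classical model of one-dimensional effort escapes this dependence. Under diminishing returns, raising the rate of a linear contract moves the agent through all of his effort levels. The principal can therefore estimate his technology and costs, and then optimize offline.

Reaching the highest effort levels may, however, require paying the agent more than he produces. Zuo records this as a potential drawback of the method. It looks removable, for two reasons. The final contract never pays more than the best outcome is worth. Moreover, rates above 100% only reveal efforts beyond the first-best level, which seem unattractive to the principal.

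This leads to the following question:

> *Must a principal overpay in order to learn a contract that does not overpay? If she can overpay only a little, how much does that help?*

The answer is that an optimal contract may induce more than first-best effort, and that the relevant effort level can be invisible to almost every affordable experiment. One-dimensional effort still limits how well it can be hidden, and we find this limit up to logarithmic factors in the exponent.

### 1.1 Summary of Results

Let $B>1$ be a commission rate that induces maximum effort, and let $H$ be the cap on experimental payments. For fixed $H$, the results are as follows.

| Cap | Samples needed for an $\varepsilon$-optimal contract |
|---|---|
| $H<1$ | no finite number |
| $H=1$ | $\exp(\widetilde\Theta(\varepsilon^{-1}))$ |
| $1<H<B$ | $\exp(\widetilde\Theta(\varepsilon^{-2/3}))$ |
| $H\ge B$ | polynomial [18] |

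For example, when $B=1.01$, permission to overpay by one percent turns an exponential problem into a polynomial one.

**Learning Contracts under a Payment Cap.** Section 3 gives an algorithm for every cap $H\ge1$, with sample complexity independent of the number of outcomes. It searches over contracts made of a commission and a small number of bonus steps.

**The Necessity of Overpayment.** Section 4 gives a matching lower bound, which also covers the transition between the second and third rows. It holds even if the principal knows the cost function and the expected output of every action, and may experiment with non-monotone contracts.

### 1.2 Organization of paper

Section 2 sets up the model. Sections 3 and 4 state and discuss the results. Section 5 proves the upper bounds, Section 6 outlines the lower bounds, and Section 7 concludes. The complete proof of the lower bounds is in Appendix A.

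### 1.3 Additional Related Works

Online contract design was introduced by Ho, Slivkins and Vaughan [9] and developed by Zhu et al. [17]. For a fixed number $m$ of outcomes, Ai, Simchi-Levi and Zhong [1] recently showed that the minimax regret is $\widetilde\Theta(T^{m/(m+1)})$. Polynomial sample complexity is known for a constant number of actions [3]. It is also known under first-order stochastic dominance (FOSD) combined with a concavity condition on every tail probability [5], a form of Rogerson's CDFC [16].

In economics, Georgiadis and Powell [8] and Antic and Georgiadis [2] ask what can be inferred from the outcomes of a given set of contracts. Here the principal chooses her experiments, and only their size is restricted.

## 2 The Model and Preliminaries

### 2.1 Basic Components

We use the identical-agent model of [18]. The outcomes are worth $0=\pi_1<\dots<\pi_m=1$. An effort $a\in[0,A]$ costs $c(a)$ and produces the outcome distribution $f(a)$, with tails $G_j(a)=\sum_{i\ge j}f_i(a)$. Expected output is $r(a)=\pi\cdot f(a)$, and welfare is $W=r-c$.

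**Assumption 1** ([18]). For constants $\lambda,L>0$ and $B>1$:

1. $c$ is increasing and twice differentiable, with $c(0)=0$ and $c''\ge\lambda$.
2. Every $G_j$ is $L$-Lipschitz.
3. $r$ is twice differentiable, concave and strictly increasing.
4. $A\le L/\lambda$, and $A$ is a best response to the linear contract $B\pi$.

**Contracts and utilities.** Under a contract $s\in\mathbb R^m_{\ge0}$, the agent and the principal receive
$$u_{\mathsf A}(a;s)=s\cdot f(a)-c(a),\qquad u_{\mathsf P}(a;s)=(\pi-s)\cdot f(a)=W(a)-u_{\mathsf A}(a;s).$$
The agent plays a best response $a(s)$. He breaks ties in favor of the principal, and then toward lower effort. We write $u_{\mathsf P}(s)=u_{\mathsf P}(a(s);s)$. An action is *$\delta$-IC* under $s$ if it gives the agent within $\delta$ of his maximum utility.

The benchmark class is $\mathcal S=\{s:0\le s_1\le\dots\le s_m\le1\}$, the monotone bounded contracts. Let $s^*\in\mathcal S$ maximize $u_{\mathsf P}$, and put $a^*=a(s^*)$ and $\mathtt{OPT}=u_{\mathsf P}(s^*)$.

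### 2.2 Repeated Interactions under a Payment Cap

The principal knows $\pi,\lambda,L,B$. In each round she posts a contract $s$ and observes an independent outcome drawn from $f(a(s))$.

**Definition 1.** $N(\varepsilon,H)$ is the least $T$ for which some algorithm has the following guarantee, for every $m$ and every instance satisfying Assumption 1. It runs for at most $T$ rounds, posts only contracts in $[0,H]^m$, and returns $s\in\mathcal S$ such that $u_{\mathsf P}(s)\ge\mathtt{OPT}-\varepsilon$ with probability at least $2/3$.

Throughout, $\varepsilon$ is sufficiently small, hidden constants may depend on $\lambda,L,B$, and
$$\gamma=H-1,\qquad \Lambda=\ln(1/\varepsilon),\qquad \Phi=\big(\varepsilon^2(\gamma+\varepsilon)\big)^{-1/3}.$$

### 2.3 Three Elementary Facts

Let $\Delta s_j=s_j-s_{j-1}$, with $s_0=0$. Let $\|\cdot\|$ denote the Kolmogorov distance, that is, the largest difference between tails. Abel's identity $s\cdot f=\sum_j\Delta s_jG_j$ and Assumption 1 give
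$$|s\cdot(f-f')|\le\|f-f'\|\quad(s\in\mathcal S),\qquad \|f(a)-f(b)\|\le L|a-b|.\tag{1}$$

If $a=a(\beta\pi)$, then strong concavity gives
$$u_{\mathsf A}(a;\beta\pi)-u_{\mathsf A}(b;\beta\pi)\ge\tfrac\lambda2(a-b)^2\quad\text{for all }b.\tag{2}$$
Adding two copies of (2) shows that $\beta\mapsto a(\beta\pi)$ is $(L/\lambda)$-Lipschitz. Hence every action equals $a(\beta\pi)$ for some $\beta\in[0,B]$.

Finally, we use the device of mixing a contract with $\pi$, from Dütting, Roughgarden and Talgam-Cohen [7]. For $s'=(1-\varepsilon)s+\varepsilon\pi$,
$$\begin{aligned}u_{\mathsf A}(a;s')&=(1-\varepsilon)u_{\mathsf A}(a;s)+\varepsilon W(a)=u_{\mathsf A}(a;s)+\varepsilon u_{\mathsf P}(a;s),\\ u_{\mathsf P}(a;s')&=(1-\varepsilon)u_{\mathsf P}(a;s).\end{aligned}\tag{3}$$

## 3 Learning Contracts under a Payment Cap

### 3.1 Algorithm and Main Result

The algorithm has two stages. The first makes the agent take a nearly optimal action under some affordable contract, possibly an expensive one. The second looks for a cheap way to obtain what was observed.

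Put $\delta=\varepsilon^2$ and $k=\lceil C_0\Phi\Lambda\rceil$. Here $C_0$, and $K$ below, are large constants. To *measure* a contract is to post it until the empirical outcome distribution is within Kolmogorov distance $\delta$ of the true one, with high probability.

The algorithm maintains a partition of the outcomes into intervals, called *cells*. A *probe* is a contract $s+\beta\pi$ such that:

- $s$ is monotone, is constant on cells, and has at most $k$ nonzero increments;
- $\beta$ and the entries of $s$ are nonnegative multiples of $\delta$;
- $s_m+\beta\le H$.

> **Algorithm 1** (Learning under a Payment Cap)
>
> *First stage: find the action.* Start with a single cell.
>
> 1. Measure every probe.
> 2. If some measurement $\hat f$ gives mass above $8\delta$ to a non-singleton cell, choose one such $\hat f$. Make each of its quantiles of order $\delta,2\delta,\dots$ a singleton cell, and return to step 1. Otherwise, call the current probes *final*.
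>
> *Second stage: find the payments.* Run the following loop separately for the measurement $g$ of each final probe. For $i=1,\dots,\lceil C_0\delta^{-2}\rceil$:
>
> 3. Let $s^i$ maximize $(\pi-s)\cdot g$ over $s\in\mathcal S$, subject to
> $$(s-p^l)\cdot(\hat f^l-g)\le(K+4)\delta\quad\text{for all }l<i.$$
> Leave the loop if this program is infeasible.
> 4. Measure $p^i=(1-\varepsilon)s^i+\varepsilon\pi$, obtaining $\hat f^i$.
>
> Among all measured contracts in $\mathcal S$, return one with the highest empirical utility for the principal.

**Theorem 1.** For all $1\le H\le B$,
$$\ln N(\varepsilon,H)=O(\Phi\Lambda^2).$$

Only the search in the first stage is expensive, and sometimes it can be avoided.

**Proposition 1.** Let $1\le H\le B$. If $a^*=a(\beta\pi)$ for some $\beta\le H$, then $\mathrm{poly}(1/\varepsilon)$ samples suffice. This condition holds if $H=B$. It also holds for $H=1$ if every $G_j$ is concave.

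### 3.2 Discussion of Result

Earlier algorithms that respect the cap have guarantees exponential in the number of outcomes [1, 9, 17] or of actions [3], or they need concave tails [5]. To our knowledge, Theorem 1 is the first finite bound on $N(\varepsilon,H)$ for any $H<B$.

The exponent has a simple origin. A contract can be replaced by one with about $k$ steps, so that the error in the agent's utility at distance $d$ from a chosen action is about $dk^{-3/2}$. Spending the allowance $\gamma$ on a commission pulls the agent toward that action with strength $\gamma d^2$. The error can exceed this pull by at most about $k^{-3}/\gamma$. An incentive error of $\varepsilon^2$ is tolerable, which gives $k\approx(\varepsilon^2\gamma)^{-1/3}$.

Several ingredients are borrowed. Restarting whenever a new kind of response appears is an idea used in [3, 5]. The constraints in step 3 are revealed-preference inequalities, which are also central to [1]. Sparsifying a convex combination by repeated partial coloring is a known technique (see [15]). Treating a coarse approximation exactly and sparsifying only the remainder is in the spirit of [4, 12].

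## 4 The Necessity of Overpayment

### 4.1 Main Results

**Theorem 2.** Fix any $\lambda,L>0$ and $1<\bar H<B$. Uniformly over $1\le H\le\bar H$,
$$\ln N(\varepsilon,H)=\Omega(\Phi/\Lambda^3).$$
Even on instances satisfying FOSD, meaning that every $G_j$ is nondecreasing, $\exp(\Omega(\varepsilon^{-2/3}/\Lambda^2))$ samples are necessary. The constants may depend on $\bar H$.

**Theorem 3.** For fixed $H<1$ and all sufficiently small $\varepsilon$, $N(\varepsilon,H)=\infty$, even under FOSD.

Theorems 1 and 2 together give $\ln N(\varepsilon,H)=\widetilde\Theta(\Phi)$ on $[1,\bar H]$.

**Remark 1.** The hard instances share the same $c$ and $r$. The contract that the principal fails to match satisfies $s_j\le\pi_j$ for every $j$. The lower bounds therefore hold even against a benchmark that never overpays at any outcome.

### 4.2 Discussion of Results

It is classical that moral hazard can distort effort upward [10]. Theorem 2 shows that this possibility governs the cost of learning. By Proposition 1, an instance can be hard only if its optimal effort is beyond the reach of every affordable commission.

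The lower bounds of [1, 17] use finite action sets of size exponential in $m$, without the structure of Assumption 1. Hiding a follower's response in a small region is also a familiar obstacle in Stackelberg games [14]. Our construction must meet additional constraints: all actions lie on one Lipschitz curve of bounded length, and each is the unique response to some linear contract.

The result also shows a limit of the polynomial bound of Chen et al. [5]. Under a payment cap, their concavity condition on every tail cannot be weakened to diminishing returns in expected output, even with FOSD.

## 5 Proofs for the Upper Bounds in Section 3

We assume that all measurements are accurate to within $\delta$, and justify this in the proof of Theorem 1. Put $\tau=\varepsilon\sqrt{\gamma+\varepsilon}=\Phi^{-3/2}$. Write $d(a,Z)$ for the distance from $a$ to a set $Z$.

We use Theorem 4 of Lovett and Meka, started at the origin, with its approximation parameter sent to zero by compactness.

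**Lemma** ([11]). Let $v_i\in\mathbb R^n$ and $t_i\ge0$ be finitely many vectors and thresholds with $\sum_ie^{-t_i^2/16}\le n/16$. Then there is $\chi\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that $|\chi\cdot v_i|\le t_i\|v_i\|_2$ for all $i$.

**Lemma 1.** Let $s\in\mathcal S$, and let $Z$ consist of one or two actions. There is $\hat s\in\mathcal S$ with at most $k$ nonzero increments, all located at nonzero increments of $s$, such that
$$|(\hat s-s)\cdot f(a)|\le\tau\,d(a,Z)+O(\delta)\quad\text{for all }a.$$

*Proof.* Let $q$ be a large constant multiple of $\Phi$. Let $\Gamma$ consist of the actions of the form $z$ or $z\pm\delta(1+1/q)^i$, with $z\in Z$ and integer $i\ge0$. Then $|\Gamma|=O(q\Lambda)$, and every action $a$ has a point $a'\in\Gamma$ with $|a-a'|\le d(a,Z)/q+\delta$. Let $\mathcal N$ be a $\delta$-net of $[0,A]$ of size $O(1/\delta)$. Choose $C_0$ so that $k\ge\max\{q\Lambda,\,32(|\Gamma|+2)\}$.

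Start from $x=\Delta s$. Suppose $x$ has $n>k$ nonzero coordinates. The smallest $\lceil n/2\rceil$ of them are at most $2/n$. Apply the partial coloring lemma on these coordinates to the following vectors:

- $(x_j)_j$, and $(x_jG_j(a))_j$ for $a\in\Gamma$, with threshold $0$;
- $\big(x_j(G_j(a)-G_j(a'))\big)_j$ for $a\in\mathcal N$, with threshold $4\sqrt{\ln|\mathcal N|}$.

The hypothesis holds because the sum of exponentials is $|\Gamma|+2$. After replacing $\chi$ by $-\chi$ if necessary, at least $n/8$ coordinates of $\chi$ equal $-1$.

Replace $x_j$ by $x_j(1+\chi_j)$ on the chosen coordinates. This preserves nonnegativity and $\sum_jx_j$, and leaves at most $7n/8$ nonzero coordinates. For $a\in\mathcal N$, it changes $\sum_jx_jG_j(a)$ by at most
$$4\sqrt{\ln|\mathcal N|}\,\sqrt{2/n}\;L|a-a'|.$$

Repeat until at most $k$ coordinates remain, and let $\Delta\hat s=x$. The errors are dominated by a geometric series. Their total at $a\in\mathcal N$ is
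$$O\big(\sqrt{\Lambda/k}\big)\,|a-a'|=O(q^{-3/2})\,d(a,Z)+O(\delta).$$
The first coefficient is at most $\tau$ by the choice of $q$. Passing from $\mathcal N$ to all actions adds $O(\delta)$, by (1). ∎

**Lemma 2.** The first stage makes $O(1/\delta)$ passes, each with $\exp(O(k\Lambda))$ probes. The response to any final probe gives mass at most $10\delta$ to every non-singleton cell.

*Proof.* After a refinement triggered by $\hat f$, every non-singleton cell has $\hat f$-mass at most $\delta$. If $\hat f'$ triggers a later refinement, then $\hat f$ and $\hat f'$ differ by more than $7\delta$ on some interval. Hence $\|\hat f-\hat f'\|>7\delta/2$, and the underlying actions are more than $\delta/L$ apart by (1).

There are therefore $O(1/\delta)$ refinements and $O(\delta^{-2})$ cells. A probe is specified by at most $k$ cells and $k+1$ multiples of $\delta$ in $[0,B]$, which gives the count. The last claim follows from the stopping rule, since the mass of an interval is measured to within $2\delta$. ∎

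**Lemma 3.** Let $\tilde s=(1-\mu)s+\mu\beta\pi$, where $s\in\mathcal S$, $\mu\in[0,1]$, $\beta\ge0$ and $1-\mu+\mu\beta\le H$. Let $Z$ consist of one or two actions. There is a final probe $p$ with $p_m\le1-\mu+\mu\beta$ whose response $b$ satisfies, for every $z\in Z$,
$$u_{\mathsf A}(z;\tilde s)-O(\delta)\le u_{\mathsf A}(b;p)\le u_{\mathsf A}(b;\tilde s)+\tau\,d(b,Z)+O(\delta).\tag{4}$$

*Proof.* On each final cell, let $\bar s$ equal the maximum of $s$ over that cell. Apply Lemma 1 to $\bar s$ to obtain $\hat s$. Round $(1-\mu)\hat s$ and $\mu\beta$ down to multiples of $\delta$, and let $p$ be the resulting probe.

Since $\bar s\ge s$ and $d(z,Z)=0$, we have $u_{\mathsf A}(z;p)\ge u_{\mathsf A}(z;\tilde s)-O(\delta)$. The first inequality follows because $b$ is a best response to $p$.

The oscillations of $s$ over the cells sum to at most $1$, and vanish on singletons. Lemma 2 therefore gives $(\bar s-s)\cdot f(b)\le10\delta$. Together with Lemma 1, this proves the second inequality. ∎

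Let $s^\circ=(1-\varepsilon)s^*+\varepsilon\pi$, which lies in $\mathcal S$.

**Lemma 4.**

(a) If $\gamma\le\varepsilon$, some final probe $p\in\mathcal S$ has $u_{\mathsf P}(p)\ge\mathtt{OPT}-O(\varepsilon)$.

(b) If $\gamma>\varepsilon$, the response $b$ to some final probe is $K\delta$-IC under $s^\circ$, and $u_{\mathsf P}(b;s^\circ)\ge\mathtt{OPT}-O(\varepsilon)$.

*Proof.* (a) Let $Z$ be the endpoints of the interval $\{a:W(a)\ge W(a^*)\}$. Strict concavity of $W$ gives $a^*\in Z$. Apply Lemma 3 with $s=s^*$, $\mu=\varepsilon$ and $\beta=1$, so that $\tilde s=s^\circ$ and $p\in\mathcal S$.

Put $w=W(a^*)-W(b)$, and suppose $w>0$. Then $b$ lies outside the interval, and strong concavity gives $w\ge\frac\lambda2d(b,Z)^2$. By (3) and (4),
$$\varepsilon w\le u_{\mathsf A}(a^*;s^\circ)-u_{\mathsf A}(b;s^\circ)\le\tau\sqrt{2w/\lambda}+O(\delta).$$
Since $\tau=O(\varepsilon^{3/2})$, we conclude that $w\le O(\varepsilon)$, whatever its sign.

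Also, (3) and (4) give $u_{\mathsf A}(b;p)\le u_{\mathsf A}(a^*;s^*)+O(\varepsilon)$. Subtracting this from $W(b)$ proves the claim.

(b) Let $a^\circ=a(s^\circ)$, and choose $\beta\le B$ with $a(\beta\pi)=a^\circ$. Apply Lemma 3 with $s=s^\circ$, $\mu=\gamma/(2B)\le1/2$ and $Z=\{a^\circ\}$. Writing $d=|b-a^\circ|$, inequalities (2) and (4) give
$$(1-\mu)\big[u_{\mathsf A}(a^\circ;s^\circ)-u_{\mathsf A}(b;s^\circ)\big]\le\tau d-\frac{\mu\lambda}2d^2+O(\delta)\le\frac{\tau^2}{2\mu\lambda}+O(\delta)=O(\delta).$$
So $b$ is $K\delta$-IC under $s^\circ$ for a suitable constant $K$.

In particular, $u_{\mathsf A}(b;s^\circ)\ge u_{\mathsf A}(a^*;s^\circ)-K\delta$, while $u_{\mathsf A}(b;s^*)\le u_{\mathsf A}(a^*;s^*)$. By (3), $u_{\mathsf P}(b;s^*)\ge\mathtt{OPT}-K\varepsilon$. Passing to $s^\circ$ loses at most a further $\varepsilon$. ∎

**Lemma 5.** Suppose $\|g-f(b)\|\le\delta$, and $b$ is $K\delta$-IC under some $s\in\mathcal S$. Then the second-stage loop for $g$ measures a contract $p\in\mathcal S$ with $u_{\mathsf P}(p)\ge u_{\mathsf P}(b;s)-O(\varepsilon)$.

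*Proof.* Let $b^l=a(p^l)$. Adding the incentive inequalities of $b^l$ under $p^l$ and of $b$ under $s$ gives
$$(s-p^l)\cdot(f(b^l)-f(b))\le K\delta.$$
Replacing the distributions by their measurements adds at most $4\delta$, so $s$ is feasible in every program. Hence, for all $i$,
$$(\pi-s^i)\cdot g\ge u_{\mathsf P}(b;s)-2\delta.\tag{5}$$

Put $v_i=p^i\cdot(\hat f^i-g)$. The pairs $(b^i,v_i)$ lie in $[0,L/\lambda]\times[-1,1]$. If $C_0$ is large, there are $l<i$ with $|b^l-b^i|\le\delta$ and $|v_l-v_i|\le\delta$. By (1) and the $l$-th constraint,
$$s^i\cdot(\hat f^i-g)\le s^i\cdot(\hat f^l-g)+O(\delta)\le v_l+O(\delta)\le v_i+O(\delta).$$
Since $p^i-s^i=\varepsilon(\pi-s^i)$, this says that $(\pi-s^i)\cdot(\hat f^i-g)\ge-O(\varepsilon)$. Combine this with (5) and $u_{\mathsf P}(p^i)=(1-\varepsilon)(\pi-s^i)\cdot f(b^i)$. ∎

*Proof of Theorem 1.* By Lemma 2, a run with accurate measurements makes at most $Q=\exp(O(k\Lambda))$ of them. Stop the algorithm if it would exceed $Q$. Use $\lceil\delta^{-2}\ln(6Q)\rceil$ rounds for each measurement.

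By the DKW inequality [13], $n$ samples give Kolmogorov error above $\delta$ with probability at most $2e^{-2n\delta^2}$. So all measurements are accurate with probability at least $2/3$.

By Lemmas 4 and 5, some measured contract in $\mathcal S$ is then $O(\varepsilon)$-optimal. Empirical utilities on $\mathcal S$ are accurate to within $2\delta$, so the returned contract is also $O(\varepsilon)$-optimal. Rescaling $\varepsilon$ by a constant completes the proof. ∎

*Proof of Proposition 1.* Replace the first stage by measuring the contracts $\beta\pi$ for $\beta\in\delta\mathbb Z\cap[0,H]$. One of their responses $b$ is within $L\delta/\lambda$ of $a^*$. Since $c'\le Br'(A)\le BL$, this action is $O(\delta)$-IC under $s^*$, and $u_{\mathsf P}(b;s^*)\ge\mathtt{OPT}-O(\delta)$. Lemma 5 applies, and the number of measurements is polynomial.

For $H=B$, the hypothesis was noted after (2). If every $G_j$ is concave, then $t\mapsto a(ts^*)$ is continuous and starts at $0$. If $a^*$ exceeded the first-best action $a(\pi)$, some $t<1$ would induce $a(\pi)$. This would raise welfare without raising the agent's utility, contradicting the optimality of $s^*$. So $a^*\le a(\pi)$, and some $\beta\le1$ induces $a^*$. ∎

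## 6 Proof Sketch for Theorems 2 and 3

**Step 1.** We build an agent for whom inexpensive contracts overshoot. When they induce high effort at all, they induce nearly the maximum, which is beyond the first-best level. The principal would gain a multiple of $\varepsilon$ if he stopped slightly earlier, in an interval $J$.

**Step 2.** On $J$, we perturb the outcome distribution in a direction determined by about $\Phi$ random signs. A contract aligned with these signs stops the agent in $J$ at almost no extra cost.

**Step 3.** Near the maximum effort, we add a *decoy* action for each value of each sign. A contract that is not strongly correlated with the hidden signs sends the agent to a decoy or to an unperturbed action. Its outcome distribution is then the same as if there were no hidden perturbation.

**Step 4.** The principal could try to defeat the decoys with a commission, which makes the agent's problem more concave. The cap limits the concavity she can create near $J$ while keeping him there. A shallow dip in the technology cancels that amount.

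## 7 Conclusion and Discussion

One-dimensional effort with diminishing returns makes the sample complexity independent of the number of outcomes, even when experiments obey the same bound as the final contract. Polynomial sample complexity additionally requires the ability to overpay. We determined the resulting trade-off up to logarithmic factors in the exponent.

Three questions remain. We have not determined the crossover as $H$ approaches $B$ together with $\varepsilon\to0$. Under FOSD and $H=1$, our bounds leave the exponent between $\varepsilon^{-2/3}$ and $\varepsilon^{-1}$. Finally, our hard technologies are Lipschitz but have no uniform bound on second derivatives, and such a bound may change the rates.

## Appendix A: Proofs for the Lower Bounds in Section 4

### A.1 The hard instances are admissible

Raising the cap only helps the principal, so we may assume $\varepsilon\Lambda^3\le\gamma\le\bar H-1$. We choose constants in this order: $c_1\le1/50$ small, then $c_0$ small, then $M$ large. They depend only on $\lambda,L,B,\bar H$. All asymptotic statements are as $\varepsilon\to0$, uniformly in $\gamma$.

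Let $n$ be the largest power of two not exceeding $(\varepsilon^2\gamma)^{-1/3}\Lambda^{-2}$. Put
$$\nu=c_0\gamma,\quad \zeta=c_1\sqrt\nu,\quad \kappa=1400B^2\nu,\quad \omega=\frac{\varepsilon}{(B-1)\nu},\quad h=\frac{\zeta\omega}{n\Lambda},\quad Y=\frac1{4\sqrt{n\ln n}}.$$
Take $c_0$ small enough that $2B\nu\le\zeta\le1/100$ and $\kappa\le1/40$. We have $n\to\infty$, $n\le1/\varepsilon$ and $n\gamma\ge1/2$. Substitution gives
$$\omega=o(1),\qquad h/\zeta=o(\varepsilon),\qquad hY=\Omega(\varepsilon^2\Lambda^{3/2}).\tag{6}$$

**Costs and output.** Parametrize effort by $z\in[-1,1]$, where $a=\alpha(z+1)$ and $\alpha=\sqrt{\nu/(10\lambda)}$. Derivatives below are in $z$, and $x_\pm=\max(\pm x,0)$. Define $C$ by $C(-1)=0$ and
$$C'(z)=\frac{z+2}{10}+\Big(B-\frac3{10}\Big)z_+^{\lceil4B\rceil}.$$
Then $C',C''\ge1/10$, $C'(1)=B$, $C(1)-C(0)\le1/2$ and $C(1)\le1$. Set
$$c=\nu C,\qquad r=\tfrac14+\nu z+2\zeta\min(z,0)^3.$$

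Let $\psi$ be the continuous function that vanishes outside $[2,5]$, equals $M$ on $[3,4]$, and is linear on $[2,3]$ and $[4,5]$. Set
$$D(z)=\kappa\nu\Big[\min(z_+,1-z)^2+\omega^2\psi\Big(\frac{1-z}\omega\Big)\Big],\qquad P=\zeta+c-D.$$
The function $D$ is nonnegative and vanishes at $-1$, $0$ and $1$. Since $|D'|\le2\kappa\nu\le\nu/20$, we have $\nu/20\le P'\le2B\nu$ almost everywhere.

**Technology.** There are $n+2$ outcomes, labeled $\bot,0,1,\dots,n$. With $\eta=1/(4B)$, their values are $\pi_\bot=0$ and $\pi_j=1-\eta+\eta j/n$. The unperturbed tails are
$$\bar G_j=P+\theta_j(r-P),\qquad \theta_0=\frac1{1-\eta},\qquad \theta_j=\zeta\,\frac{n+1-2j}n\quad(1\le j\le n).$$

Choose mutually orthogonal vectors $w_1,\dots,w_{n/2}\in\{\pm1\}^n$ that are also orthogonal to $(1,\dots,1)$ and $(\theta_1,\dots,\theta_n)$. Walsh characters of degree at least two in the binary digits of $j-1$ have these properties, and there are $n-1-\log_2n\ge n/2$ of them.

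The *tent* $\phi$ on an interval rises linearly from $0$ at the endpoints to $1$ at the midpoint. We perturb the vector $(\bar G_1,\dots,\bar G_n)$ as follows.

- **Instance $I_0$.** Split $[1-\omega,1]$ into $n$ equal intervals, one for each vector $\pm w_i$. On each, add $\pm h\phi(z)w_i$. The midpoints of these intervals are the *decoys*.
- **Instance $I_\sigma$**, for $\sigma\in\{\pm1\}^{n/2}$. Start from $I_0$, and add $\frac{4h}n\phi(z)\sum_i\sigma_iw_i$ on $J=[1-4\omega,1-3\omega]$.

**Lemma 6.** These instances satisfy Assumption 1. When $\gamma=\bar H-1$, they also satisfy FOSD.

*Proof.* We have $1/8\le r-P\le1/2$ and $\zeta\le P\le2\zeta$. Hence $\bar G_0<1$, $\bar G_n\ge\zeta/2$, and $\bar G_j-\bar G_{j+1}\ge\zeta/(4n)$. The perturbations have size at most $2h=o(\zeta/n)$, so the perturbed tails define distributions.

The perturbations have zero sum, so expected output is $(1-\eta)\bar G_0+\eta P=r$. This function is twice differentiable, concave and strictly increasing. Since $Br'(1)=c'(1)$, the contract $B\pi$ induces maximum effort.

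In the variable $a$, the cost is $\lambda$-strongly convex, and $A=2\alpha\le L/\lambda$ for small $c_0$. In the variable $z$, we have $r'\le7\zeta$ and $P'\le\zeta$, and the perturbations have slope at most $2\zeta/\Lambda$. So the tails are Lipschitz in $a$ with constant $20\zeta/\alpha=20c_1\sqrt{10\lambda}$. This is at most $L$ for small $c_1$.

Finally, $\bar G_0'=(r'-\eta P')/(1-\eta)\ge\nu/2$, and $\bar G_j'\ge\nu/40-7\zeta^2\ge\nu/50$ for $j\ge1$. When $\gamma$ is constant, these bounds exceed $2\zeta/\Lambda$. ∎

For any contract $s$, put $\Delta s_0=s_0-s_\bot$ and
$$\xi=1-(s_n-s_\bot),\qquad \beta=\sum_{j=0}^n\theta_j\Delta s_j,\qquad y_i=\sum_{j=1}^nw_{ij}\Delta s_j.$$
Without the perturbations, the agent's utility is
$$U(z)=s_\bot+(1-\beta)(\zeta-D(z))+\beta W(z)-\xi P(z).\tag{7}$$
The perturbations add $\pm h\phi(z)y_i$ on the decoy intervals. In $I_\sigma$, they also add $\frac{4h}n\phi(z)\sum_i\sigma_iy_i$ on $J$.

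### A.2 A good contract must stop the agent in the hidden interval

Let $u_0=W(1)-\zeta$.

**Lemma 7.** In any $I_\sigma$, if the response $z$ to $s\in\mathcal S$ lies outside $J$, then $u_{\mathsf P}(s)\le u_0+(1+o(1))\varepsilon$.

*Proof.* Here $0\le\xi\le1$ and $|y_i|\le1$. Let $V\ge0$ be the agent's utility, so that $u_{\mathsf P}(s)=W(z)-V$. With $\rho=r(-1)-\zeta\in[1/8,1/4]$, we have
$$V\ge U(-1)\ge\zeta-\xi\zeta+\rho\beta,\qquad W(z)\le W(1)+(B-1)\nu(1-z).\tag{8}$$
The second inequality follows from concavity.

If $z=-1$, the claim follows from $W(1)-W(-1)\ge2\zeta$. If $\beta\ge1/2$, then $V\ge1/16$, and it follows from (8). Assume from now on that $z>-1$ and $\beta<1/2$.

Let $e=h$ if $z\ge1-\omega$, and $e=0$ otherwise. The agent weakly prefers $z$ to $-1$, so (7) gives
$$\beta\,(W(z)-W(-1))\ge\xi\nu(z+1)/20-e.$$
By concavity, $\zeta(z+1)\le W(z)-W(-1)\le7\zeta(z+1)$. Since $\nu\ge2500\zeta^2$, it follows that
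$$\beta\ge16\xi\zeta-e/\zeta.\tag{9}$$

*Case $z\ge1-\omega$.* By (8) and (9), $V\ge\zeta-h/\zeta$ and $W(z)\le W(1)+\varepsilon$. The claim follows from (6).

*Case $z<1-\omega$.* Now $\beta\ge0$ and $V\ge\zeta+\beta/16$. If $z\le1/2$, then $W(z)\le W(0)+\nu/2\le W(1)$, and we are done.

Otherwise, put $x=1-z<1/2$. The agent weakly prefers $z$ to $0$, so $\beta\nu z\ge\xi\nu z/20$, that is, $\xi\le20\beta$. He also weakly prefers $z$ to $1$, so
$$\tfrac12\kappa\nu x^2\le(1-\beta)D(z)\le\beta(W(z)-W(1))+\xi(P(1)-P(z))\le41B\beta\nu x.$$
Thus $\beta\ge\kappa x/(82B)\ge16B\nu x$. Then $V\ge\zeta+B\nu x$, and (8) gives $u_{\mathsf P}(s)\le u_0$. ∎

**Lemma 8.** For all but a $2n^{-3}$ fraction of the vectors $\sigma$, there is $s\in\mathcal S$ with $s\le\pi$ and $u_{\mathsf P}(s)\ge u_0+(3-o(1))\varepsilon$ in $I_\sigma$.

*Proof.* By Hoeffding's inequality [6] and a union bound, all but this fraction satisfy $Y|\sum_i\sigma_iw_{ij}|\le1/2$ for every $j$. For such $\sigma$, take
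$$s_\bot=s_0=0,\qquad \Delta s_j=\frac1n\Big(1+Y\sum_i\sigma_iw_{ij}\Big)\quad(1\le j\le n).$$
The increments are at least $1/(2n)$ and sum to $1$. So $s\in\mathcal S$, and $s_j\le1-(n-j)/(2n)\le\pi_j$. By orthogonality, $\xi=\beta=0$ and $y_i=Y\sigma_i$.

Outside $J$, the agent gets at most $\zeta+hY$. At the midpoint of $J$, he gets $\zeta+2hY-O(\varepsilon^2)$, because $D=O(\kappa\nu\omega^2)=O(\varepsilon^2)$ there. By (6), his response lies in $J$, and his utility is at most $\zeta+2hY=\zeta+o(\varepsilon)$.

On $[1-4\omega,1]$ we have $W'=-(B-1-o(1))\nu$. Hence $W\ge W(1)+(3-o(1))\varepsilon$ on $J$, which proves the claim. ∎

### A.3 Capped contracts rarely reach the hidden interval

For a contract $s$, define
$$\mathrm{gap}(z)=\max\{U(1-2\omega),\,U(1-5\omega)\}-U(z).$$
The two reference actions are unperturbed in every instance.

**Lemma 9.** There is a constant $K_1\ge1$ such that, for all $s\in[0,H]^{n+2}$, $z\in J$ and $z'\in[1-\omega,1]$,
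$$\mathrm{gap}(z)>0\qquad\text{and}\qquad\mathrm{gap}(z')\le K_1\,\mathrm{gap}(z).$$

*Proof.* For $t\in[0,5]$, write $C(1-\omega t)=C(1)-B\omega t+\omega^2E(t)$. Then $E(0)=E'(0)=0$ and $1/10\le E''\le K_0$, where $K_0$ depends only on $B$.

Put $\mu=\beta+\xi$ and $F(t)=U(1-\omega t)/(\nu\omega^2)$. By (7),
$$F(t)=\text{const}+St-\mu E(t)-(1-\mu)\kappa\big(t^2+\psi(t)\big),\qquad S=\frac{(B-1)\mu+\xi}{\omega}.$$
The cap enters only through the inequality $\xi\ge-\gamma$.

Let $F^*=\max\{F(2),F(5)\}$. We must compare $F^*-F(t)$ for $t\in[3,4]$ with $F^*-F(t')$ for $t'\in[0,1]$. Put $\vartheta=\sqrt{(\bar H-1)/(B-1)}<1$.

*Case $\vartheta(B-1)\mu>\gamma$.* Then $S\ge(1-\vartheta)(B-1)\mu/\omega>0$. Since $\kappa=O(\gamma)=O(\mu)$, the remaining terms of $F$ have slope $O(\mu)$. So $F'=(1+o(1))S$ almost everywhere, and
$$F^*-F(t)\ge(1-o(1))S,\qquad F^*-F(t')\le(5+o(1))S.$$

*Case $\vartheta(B-1)\mu\le\gamma$.* Then $\mu\le\vartheta$ and $\mu_+=O(\gamma)$. Let $\ell$ be the affine function that agrees with $F$ at $2$ and $5$. For $t\in[3,4]$, the chord of $E$ over $[2,5]$ exceeds $E(t)$ by an amount between $1/10$ and $2K_0$. The chord of $t^2$ exceeds $t^2$ by at most $3$. Therefore
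$$\ell(t)-F(t)\ge\frac{\mu_-}{10}-2K_0\mu_++(1-\vartheta)\kappa(M-3)\ge\frac{\mu_-}{10}+\gamma.$$
The last step holds for a large constant $M$, since $\kappa$ is a fixed multiple of $\gamma$.

With $R=|F(5)-F(2)|$, it follows that
$$F^*-F(t)\ge R/3+\mu_-/10+\gamma.$$
On the other hand, $F^*-\ell(t')\le5R/3$ and $|\ell(t')-F(t')|=O(\mu_-+\gamma)$. Hence $F^*-F(t')=O(R+\mu_-+\gamma)$. ∎

Say that $s$ *opens* $\sigma$ if some best response to $s$ in $I_\sigma$ lies in $J$.

**Lemma 10.** A fixed $s\in[0,H]^{n+2}$ opens a uniformly random $\sigma$ with probability at most $e^{-n/(16K_1^2)}$. If $s$ does not open $\sigma$, then it produces the same outcome distribution in $I_\sigma$ and in $I_0$.

*Proof.* Suppose $z\in J$ is a best response in $I_\sigma$, and let $X=\frac{4h}n\phi(z)\sum_i\sigma_iy_i$. Comparing $z$ with the reference actions gives $X\ge\mathrm{gap}(z)>0$, so $y\ne0$.

At some decoy, the perturbation is worth $h\|y\|_\infty$ to the agent. Comparing $z$ with this decoy and using Lemma 9 gives
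$$X-\mathrm{gap}(z)\ge h\|y\|_\infty-K_1\,\mathrm{gap}(z).$$
The two comparisons imply $K_1X\ge h\|y\|_\infty$, and hence
$$\sum_{i=1}^{n/2}\sigma_iy_i\ge\frac{n\|y\|_\infty}{4K_1}.$$
Hoeffding's inequality bounds the probability of this event as claimed.

By Lemma 9, no best response in $I_0$ lies in $J$. The two instances agree outside $J$. So if $s$ does not open $\sigma$, they have the same best responses, and the tie-breaking rule selects the same one. ∎

### A.4 The sample complexity is large

*Proof of Theorem 2.* Run a $T$-round algorithm on $I_0$, and draw $\sigma$ uniformly and independently. By Lemma 10, with probability at least $1-(T+1)e^{-n/(16K_1^2)}$, neither the posted contracts nor the returned contract open $\sigma$.

Couple the runs on $I_0$ and $I_\sigma$ so that they agree until a contract opens $\sigma$. On the event above, the run on $I_\sigma$ returns a contract whose response is outside $J$. By Lemmas 7 and 8, this contract loses at least $(2-o(1))\varepsilon$, unless $\sigma$ is one of the exceptions in Lemma 8. The guarantee of Definition 1 thus requires
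$$\tfrac23\le(T+1)e^{-n/(16K_1^2)}+2n^{-3},$$
so $\ln T=\Omega(n)$.

Raising $\gamma$ to at least $\varepsilon\Lambda^3$ at the start costs at most one further factor of $\Lambda$. Hence $n=\Omega(\Phi/\Lambda^3)$ for the original cap. For the FOSD statement, take $\gamma=\bar H-1$ and use Lemma 6. ∎

*Proof of Theorem 3.* Fix $\bar H\in(1,B)$, and use the instances with $\gamma=\bar H-1$. We claim that no contract $s\in[0,H]^{n+2}$ opens any $\sigma$.

Such a contract has $\xi\ge1-H>0$. The hidden perturbation changes the agent's utility by at most $2hn=o(\omega)$. By (7),
$$U=\text{const}+\beta(W+D)-\xi P-D.$$
Suppose $z\in J$ is a best response. Comparing it with $0$ gives
$$\beta\big(W(z)+D(z)-W(0)\big)\ge\xi\big(P(z)-P(0)\big)-o(1)>0.$$
Since $W(z)>W(0)$, we get $\beta>0$.

On $[1-5\omega,1]$ we have $D'=o(1)$ and $(W+D)'<0$. Hence $U'\le-(1-H)\nu/20+o(1)$ there, and $U(1-5\omega)-U(z)=\Omega(\omega)$. This exceeds the value of the hidden perturbation, a contradiction.

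By Lemma 10, the observations are therefore independent of $\sigma$, however many rounds are used. So the returned contract opens $\sigma$ with probability $e^{-\Omega(n)}$. By Lemmas 7 and 8, it is $\varepsilon$-optimal with probability $o(1)$. ∎
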